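# The number of complementarity Z-eigenvalues of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many complementarity Z-eigenvalues a real tensor of order $m\ge3$ and dimension $n$ can have. A symmetric tensor has at most $(m^n-2^n)/(m-2)$ of them, and so does a generic tensor. We prove that symmetric tensors attain this bound for every odd $m$ and every $n$. For even $m$, a generic tensor misses the bound by at least $2^{n-1}-1$, but symmetric tensors still attain it up to a factor $1-o(1)$ as $n\to\infty$ with $m$ fixed. For every even $m\ge4$, we also construct nonsymmetric tensors whose number of complementarity Z-eigenvalues is finite and exceeds the bound by a factor exponential in $n$.

**Keywords** Complementarity Z-eigenvalue · Symmetric tensor · Real eigenvector · Sharp bound

**Mathematics Subject Classification** 15A18 · 15A69 · 90C33

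## 1 Introduction

We write $T^m(\mathbb R^n)$ for the real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and $S^m(\mathbb R^n)$ for the symmetric ones. For a vector $x$, put

$$\mathcal Ax^{m-1}:=\Big(\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},\qquad \mathcal Ax^m:=x^T\mathcal Ax^{m-1}.$$

Restricting all indices to a nonempty set $S\subseteq\{1,\dots,n\}$ gives the principal subtensor $\mathcal A_S$. Throughout, $m\ge3$.

A complementarity eigenvalue of a matrix $A$ is a number $\lambda$ for which $0\le x\perp(\lambda x-Ax)\ge0$ has a nonzero solution. The question of how many there can be goes back to Seeger [11]; see also [12]. For symmetric matrices the maximum is $2^n-1$. The nonsymmetric case is much harder, and Adly [2] recently showed that the maximum for $n=4$ is 23. For nonsingular pairs of tensors of equal order, upper bounds were obtained by Ling, He and Qi [9] and by Fan, Nie and Zhou [4]. We consider the problem associated with the Z-eigenvalues of Lim [8] and Qi [10].

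**Definition 1.1** A number $\lambda\in\mathbb C$ is an E-eigenvalue of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x$ and $x^Tx=1$ for some $x\in\mathbb C^n$. If $x$ is real, $(\lambda,x)$ is a Z-eigenpair.

**Definition 1.2** ([15]) A pair $(\lambda,x)\in\mathbb R\times\mathbb R^n$ is a complementarity Z-eigenpair, or CZ-eigenpair, of $\mathcal A$ if

$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^Tx=1.\tag{1.1}$$

The set of CZ-eigenvalues is denoted by $Z(\mathcal A)$.

Up to a sign convention, these are the Pareto Z-eigenvalues of Song and Qi [13]. For symmetric $\mathcal A$, they are the values at the KKT points for maximizing $\mathcal Ax^m$ on the nonnegative part of the unit sphere.

Zeng [15] gave a semidefinite relaxation algorithm that computes the elements of $Z(\mathcal A)$ one at a time, provided that this set is finite. The number of rounds is therefore $|Z(\mathcal A)|$, which is not estimated in [15]. Diagonal tensors give $2^n-1$ eigenvalues, as in [15, Example 4.3].

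Without sign constraints, the counting problem is solved. Cartwright and Sturmfels [3] showed that a generic tensor of dimension $k$ has

$$E_k:=\frac{(m-1)^k-1}{m-2}$$

complex eigenvectors up to scaling. Abo, Seigal and Sturmfels [1] asked whether all of them can be real, and Kozhasov [7] proved that they can, even for symmetric tensors. Adding these counts over all supports gives

$$N(m,n):=\sum_{k=1}^n\binom nkE_k=\frac{m^n-2^n}{m-2}.\tag{1.2}$$

For a generic tensor to reach this number in (1.1), much more than reality is needed. Every complex eigenvector of each of the $2^n-1$ principal subtensors must be a multiple of a positive vector, and that vector must satisfy all the inequalities outside its support. These are exponentially many conditions on polynomially many entries. We prove the following.

1. Symmetric tensors and generic tensors have at most $N(m,n)$ CZ-eigenvalues. For even $m$, generic tensors have at most $N(m,n)-2^{n-1}+1$ (Theorem 3.1).
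2. For odd $m$ and every $n$, the maximum over symmetric tensors is exactly $N(m,n)$ (Theorem 3.2). For cubic tensors it is $3^n-2^n$.
3. For fixed even $m$, the maximum over symmetric tensors is $(1-o(1))N(m,n)$ as $n\to\infty$ (Theorem 3.3).
4. For even $m$, finiteness of $Z(\mathcal A)$ alone does not imply the bound, even up to a constant factor (Theorem 3.4).

Items 2 and 3 are the main results. For odd orders, item 2 strengthens Kozhasov's theorem from real to positive eigenvectors, and from one tensor to all its principal subtensors at once.

Section 2 collects perturbation tools. Section 3 proves the four theorems. Section 4 gives two small examples, and Sect. 5 states what remains open.

## 2 Preliminaries

Put $d:=m-1$. Let $G$ be a smooth map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, and let $I\subseteq\{1,\dots,k\}$. Consider the system

$$y_i\ge0,\quad G_i(y)\le0,\quad y_iG_i(y)=0\quad(i\in I),\qquad G_i(y)=0\quad(i\notin I).\tag{2.1}$$

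For a solution $y$, let $J$ consist of the indices with $i\notin I$ or $y_i>0$. We call $y$ *regular* if $G_i(y)<0$ for all $i\notin J$ and the matrix $(\partial G_i/\partial y_j)_{i,j\in J}$ is nonsingular. Multiplying variables or components of $G$ by positive constants preserves regular solutions. Problem (1.1) has the form (2.1) with $\lambda$ unconstrained, so this defines regular CZ-eigenpairs.

**Lemma 2.1**

(i) *Let $G_\varepsilon(y)$ be smooth in $y$ and a parameter vector $\varepsilon$. A regular solution for $G_0$ extends, for small $\varepsilon$, to a smooth family of regular solutions for $G_\varepsilon$ with the same set $J$.*

(ii) *Let $G(y,z)=(G'(y),G''(y,z))$. If $y$ is a regular solution for $G'$ and $z$ is a regular solution for $G''(y,\cdot)$, then $(y,z)$ is a regular solution for $G$.*

*Proof* For (i), keep $y_i=0$ outside $J$ and apply the implicit function theorem to the equations indexed by $J$. The strict inequalities persist. In (ii), the relevant Jacobian is block triangular. □

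Let $X$ be a manifold with corners, such as an orthant, a simplex or the nonnegative part of a sphere. A point of $X$ is a *regular stationary point* of a smooth function $\varphi$ if

- it is a nondegenerate critical point of $\varphi$ on the open face containing it, and
- $\varphi$ has negative derivative in every direction that leaves this face and points into $X$.

In local coordinates, this means that the point is a regular solution of (2.1) for $G=\nabla\varphi$. If $X$ has no boundary, these are the nondegenerate critical points.

When $X=\{x\ge0:\nu(x)=1\}$ with $\nu$ homogeneous, they are also the regular solutions of the KKT system with an unconstrained multiplier. In particular, for symmetric $\mathcal A$, the regular CZ-eigenvectors are the regular stationary points of $\mathcal Ax^m$ on

$$\mathbb S_+^{n-1}:=\{x\ge0:\|x\|=1\}.$$

**Lemma 2.2** *Let $y$ be a regular stationary point of $\varphi$ on $X$, and let $z$ be a regular stationary point of $\psi(y,\cdot)$ on $Y$. For small $\varepsilon>0$, the function $\varphi+\varepsilon\psi$ has a regular stationary point on $X\times Y$ that tends to $(y,z)$ as $\varepsilon\to0$.*

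*Proof* In local coordinates, apply Lemma 2.1 to $(\nabla\varphi+\varepsilon\nabla_y\psi,\ \nabla_z\psi)$. □

**Lemma 2.3** *If a form $f$ of degree $m$ has $L$ regular stationary points on $\mathbb S^{n-1}_+$, then some tensor in $S^m(\mathbb R^n)$ has $L$ regular CZ-eigenpairs with distinct eigenvalues.*

*Proof* Choose a linear form $\ell$ with distinct positive values at the points $x^1,\dots,x^L$. By Lemma 2.1, these points continue within their faces to regular stationary points of $f+t\ell^m$. The values there have the distinct derivatives $\ell(x^i)^m$ at $t=0$. Hence the values are distinct for small $t>0$. □

We also use the following form of Bézout's inequality. It follows from [5, Theorem 12.2], applied to the bundle $\mathcal O(d)^{\oplus k}$ and the line bundle $\mathcal O(d)$.

**Lemma 2.4** *Let $V\subseteq\mathbb P^k(\mathbb C)$ be defined by $k$ forms of degree $d$. Weight each isolated point of $V$ by its intersection multiplicity, and each irreducible component of positive dimension by $d$. Then the total weight is at most $d^k$.*

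## 3 Counting all the CZ-eigenvalues

### 3.1 The upper bounds

A CZ-eigenvector with support $S$ restricts to a positive Z-eigenvector of $\mathcal A_S$ (cf. [13]). For generic tensors, the bound $N(m,n)$ therefore follows from [3]. Part (i) below adapts the Bézout count to degenerate tensors. Part (ii) uses the fixed point index, which was applied to the parity of the matrix problem in [2].

**Theorem 3.1** *Let $\mathcal A\in T^m(\mathbb R^n)$.*

(i) *If every principal subtensor of $\mathcal A$ has finitely many E-eigenvalues, then $|Z(\mathcal A)|\le N(m,n)$. This applies to every symmetric tensor and to generic tensors.*

(ii) *If $m$ is even, then $\mathcal A$ has at most $N(m,n)-2^{n-1}+1$ regular CZ-eigenpairs. For generic $\mathcal A$, all CZ-eigenpairs are regular.*

*Proof* (i) Let $\mathcal B$ be a principal subtensor of dimension $k$. Suppose that it has distinct Z-eigenvalues $\lambda_1,\dots,\lambda_L$ with positive unit eigenvectors $x^1,\dots,x^L$. By (1.2), it suffices to show that $L\le E_k$. Let

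$$V=\{[x:\mu]\in\mathbb P^k(\mathbb C):\mathcal Bx^d=\mu^{d-1}x\}.$$

The point $[0:1]$ is isolated in $V$ and has weight one. Where $x^Tx\neq0$, the function $\theta=\mu^2/x^Tx$ takes finitely many values on $V$, by the hypothesis. So it is constant on each irreducible component on which it is defined.

For each $\lambda_i\ne0$, mark the $d-1$ points $[x^i:\mu]$ with $\mu^{d-1}=\lambda_i$. All these numbers $\mu$ are distinct, and $\theta=\mu^2$ at a marked point. Thus a component contains at most two marked points. Since $d\ge2$, the weight of every component is at least its number of marked points.

If some $\lambda_i=0$, a component through $[x^i:0]$ has $\theta=0$ and contains no marked point. Its weight is at least $d-1$. This is clear if its dimension is positive. If it is a point, restriction to the line $x=x^i$ maps its local ring onto $\mathbb C[\mu]/(\mu^{d-1})$.

Lemma 2.4 now gives $1+(d-1)L\le d^k$, that is, $L\le E_k$.

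Generic tensors satisfy the hypothesis by [3]. So do symmetric tensors, because their E-eigenvalues are the critical values of a polynomial on the smooth variety $x^Tx=1$.

(ii) For each $S$, consider the tangent vector field

$$v_S(x)=\mathcal A_Sx^d-(\mathcal A_Sx^m)x$$

on the unit sphere of $\mathbb R^S$. For $x\neq0$, the linear map $\mathcal A\mapsto\mathcal Ax^d$ is onto. By parametric transversality, for generic $\mathcal A$ every zero of $v_S$ is nondegenerate and satisfies $(\mathcal Ax^d)_j\ne0$ for all $j\notin S$. Then all CZ-eigenpairs are regular. By [3], $v_S$ also has at most $E_{|S|}$ antipodal pairs of zeros. Regular pairs persist under perturbation, so it suffices to prove the bound for such $\mathcal A$.

Give a zero of $v_S$ the index $\operatorname{sign}\det(-Dv_S)$, computed on the tangent space. The index is 1 when $|S|=1$. As $m$ is even, $v_S(-x)=-v_S(x)$, so antipodal zeros have equal indices. By the Poincaré–Hopf theorem, the sum over antipodal pairs is 1 for odd $|S|$ and 0 for even $|S|$. The sum over all $S$ is therefore $2^{n-1}$.

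Write $v=v_{\{1,\dots,n\}}$, and let $w^+$ denote the positive part of a vector $w$. Define a self-map of $\mathbb S_+^{n-1}$ by

$$T(x)=\frac{(x+v(x))^+}{\|(x+v(x))^+\|}.$$

Since $x^Tv(x)=0$, this map is well defined, and its fixed points are exactly the CZ-eigenvectors. Near a fixed point with support $S$, it takes values in the face indexed by $S$. Its derivative along that face is $I+Dv_S$. By the commutativity property of the fixed point index [6], the index of the fixed point equals the one defined above.

The space $\mathbb S_+^{n-1}$ is contractible, so these indices sum to 1. The antipodal pairs that do not give a CZ-eigenvector with support $S$ thus have total index $2^{n-1}-1$, summed over all $S$. There are at least that many of them, out of at most $N(m,n)$ pairs. □

### 3.2 Tensors of odd order

Let $\sigma=(-1)^m$, and define a polynomial $p$ by

$$p(0)=0,\qquad p'(t)=-m\prod_{a=1}^{m-1}(a-t).\tag{3.1}$$

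Its leading term is $\sigma t^m$, and $p'(0)<0$. It has the $m$ regular stationary points $0,1,\dots,m-1$ on $\mathbb R_+$.

Call a form $g$ of degree $m$ in $k$ variables *extendable* if some polynomial $P=g+(\text{terms of lower degree})$ has $m^k$ regular stationary points on $\mathbb R_+^k$. By Lemma 2.1, extendability is an open condition. It is preserved by positive rescaling of the variables.

**Lemma 3.1** *Let $g(y)$ be extendable, and let $h(s,y)$ be a form of degree $m$ with $h(1,0)=\sigma$. Then $g+ch$ is extendable for all small $c>0$.*

*Proof* The polynomial $P(y)+p(s)$ shows that $g(y)+\sigma s^m$ is extendable. Replacing $s$ by $c^{-1/m}s$ turns $g+ch$ into a form that tends to $g(y)+\sigma s^m$ as $c\to0$. □

We now add one variable at a time. A form $g(y)$, regarded as a form in $(s,y)$, is singular at $(1,0)$. We replace this singularity by a small copy of $P$, in the manner of Viro's gluing [14]. Extendability is the property that allows the step to be repeated. We treat even orders at the same time, for use in Sect. 3.3.

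**Proposition 3.1** *Consider the three cases*

(a) *$m$ odd, $\nu(x)=\|x\|$ and $L_n=N(m,n)$;*

(b) *$m$ even, $\nu(x)=\|x\|$ and $L_n=(m^n-1)/(m-1)$;*

(c) *$m$ even, $\nu(x)=\sum_ix_i$ and $L_n=(m^n-1)/(m-1)$.*

*In each case and for every $n\ge1$, there is an extendable form $f$ of degree $m$ in $n$ variables with $L_n$ regular stationary points on $\{x\ge0:\nu(x)=1\}$, at each of which $\sigma f>0$.*

*Proof* By radial projection, we may study $f/\nu^m$ in any chart $x_j=1$. For $n=1$, take $f=\sigma x^m$.

Suppose that $g(y)$ has the stated properties in $n$ variables. Let $P=g+P_{m-1}+\dots+P_0$ witness its extendability, with $P_j$ homogeneous of degree $j$. Adding a small multiple of $(\sum_i y_i)^{m-1}$, we may assume that $P_{m-1}$ is nonzero at the $L_n$ stationary points of $g$.

In cases (b) and (c), let $h(s,y)=\nu(s,y)^m$. In case (a), let

$$h(s,y)=-s\sum_{j=0}^{(m-1)/2}a_j\|y\|^{2j}(s^2+\|y\|^2)^{(m-1)/2-j},\qquad a_j=4^{-j}\binom{2j}j.$$

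The $a_j$ are the Taylor coefficients of $(1-\rho)^{-1/2}$. With $\rho=\|y\|^2/(1+\|y\|^2)$, the quotient $h/\nu^m$ at $(1,y)$ equals $-(1-\rho)^{1/2}\sum_{j\le(m-1)/2}a_j\rho^j$. Hence, in all three cases,

$$\frac{h(1,y)}{\nu(1,y)^m}=\sigma+O(\|y\|^{m+1}).\tag{3.2}$$

Define

$$f(s,y)=g(y)+c\,h(s,y)+\sum_{j=1}^m(\varepsilon s)^jP_{m-j}(y),\qquad\varphi=f/\nu^m.$$

We first choose $c>0$ small, and then $\varepsilon>0$ small depending on $c$. By Lemma 3.1 and openness, $f$ is extendable.

*Points near $(1,0)$.* We have $f(1,\varepsilon w)=c\,h(1,\varepsilon w)+\varepsilon^mP(w)$. By (3.2), the function

$$\varepsilon^{-m}\big(\varphi(1,\varepsilon w)-c\sigma\big)$$

extends smoothly to $\varepsilon=0$, where it equals $P(w)$. Lemma 2.1 gives $m^n$ regular stationary points tending to $(1,0)$. Their values tend to $c\sigma$, so $\sigma f>0$ at them.

*Points near $s=0$.* Let $y^*$ be one of the $L_n$ stationary points of $g$. Work in a chart $y_j=1$ with $y_j^*>0$, and rescale $y^*$ into this chart.

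In case (a), first put $\varepsilon=0$ and $s=ct$. The derivatives $\partial_{y_i}\varphi$ and $c^{-1}\partial_s\varphi$ extend smoothly to $c=0$ as functions of $(c,t,y)$. There they equal

$$\partial_{y_i}\frac{g(y)}{\|y\|^m}\qquad\text{and}\qquad-\frac{\sum_ja_j}{\|y\|}-\frac{m\,g(y)}{\|y\|^{m+2}}\,t.$$

At $y=y^*$, the last expression is negative for $t=0$ and has positive slope in $t$, because $g(y^*)<0$. It therefore gives two regular solutions of (2.1), namely $t=0$ and its positive root. By Lemma 2.1, for small $c$ we obtain two regular stationary points near $(0,y^*)$. With $c$ fixed, they persist for small $\varepsilon$.

In case (b), $h/\nu^m$ is constant. Put $s=\varepsilon t$. At $\varepsilon=0$, the derivatives $\partial_{y_i}\varphi$ are as above, and $\varepsilon^{-1}\partial_s\varphi$ extends smoothly to

$$\frac{P_{m-1}(y)}{\|y\|^m}-\frac{m\,g(y)}{\|y\|^{m+2}}\,t.$$

At $y^*$, this has a nonzero constant term and negative slope. It gives one regular solution, and Lemma 2.1 applies again.

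In case (c), for $\varepsilon=0$ we have $\varphi=c+g(y)/(s+\sum_iy_i)^m$. Its $s$-derivative at $(0,y^*)$ is negative. So $(0,y^*)$ is a regular stationary point, and it persists.

In each case, $\sigma f>0$ at the new points because $\sigma g(y^*)>0$. We have found $m^n+2L_n$ distinct points in case (a), and $m^n+L_n$ in the other cases. These numbers equal $L_{n+1}$. □

**Theorem 3.2** *Let $m\ge3$ be odd and $n\ge1$. Then*

$$\max_{\mathcal A\in S^m(\mathbb R^n)}|Z(\mathcal A)|=\frac{m^n-2^n}{m-2}.$$

*There is a maximizer for which every complex eigenvector of every principal subtensor is a multiple of a positive vector.*

*Proof* Proposition 3.1(a) and Lemma 2.3 give a symmetric tensor with $N(m,n)$ regular CZ-eigenpairs and distinct eigenvalues. Theorem 3.1(i) gives the matching upper bound.

By the proof of that theorem, each support of size $k$ carries exactly $E_k$ of these pairs. Being regular, they give isolated points of the variety $V$ used there. Together with $[0:1]$, these points already have total weight $d^k$. By Lemma 2.4, $V$ has no other points. □

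The $N(m,n)$ eigenvalues persist on an open subset of $T^m(\mathbb R^n)$. So for odd $m$, the bound for generic nonsymmetric tensors is sharp as well.

### 3.3 Tensors of even order

Let $m\ge4$ be even. The recursion above yields only about $m^n/(m-1)$ eigenvalues, and a different construction is needed to reach $m^n/(m-2)$. We first build a form of fixed dimension with nearly the full number of critical points on a cylinder, all of them positive. We then reproduce these points on a large family of supports in higher dimension.

The first lemma is a variant of Kozhasov's perturbation of zonal functions [7].

**Lemma 3.2** *For every $r\ge1$, there is a polynomial $g$ of degree at most $m$ with $2E_r$ nondegenerate critical points on $\mathbb S^{r-1}$, each of which has all coordinates positive or all coordinates negative.*

*Proof* For $r=1$, take the two points of $\mathbb S^0$. Let $\tilde g$ be the polynomial for $r-1$, and fix $\tau<1$ close to 1. Parametrize the sphere without its poles by

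$$z=(\sqrt{1-t^2}\,w,\ t),\qquad w\in\mathbb S^{r-2},\quad |t|<1.$$

Put $\psi(z)=\tilde g\big((z_1,\dots,z_{r-1})/\sqrt{1-\tau^2}\big)$. For each fixed $t$ near $\tau$, this function has $2E_{r-1}$ nondegenerate critical points in $w$.

Choose a polynomial $q$ of degree $m$ whose derivative has $d$ simple roots that close to $\tau$. By Lemma 2.2, $q(z_r)+\varepsilon\psi(z)$ has $2dE_{r-1}$ nondegenerate critical points near the level $z_r=\tau$. Since $q'(\pm1)\ne0$, the poles are nondegenerate critical points of $q(z_r)$, and they persist too. The total is $2dE_{r-1}+2=2E_r$.

All these points can be made arbitrarily close to the two poles. A rotation taking the poles to $\pm(1,\dots,1)/\sqrt r$ finishes the proof. □

The polynomial $g$ has terms of both parities, so it cannot be homogenized with powers of $\|z\|^2$. The next lemma supplies a linear form that can serve as the homogenizing variable. Write $\ell(v)=\sum_iv_i$.

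**Lemma 3.3** *For every $r\ge0$ and $\theta>0$, there is an even polynomial $W$ of degree at most $m$ on $\mathbb R^r$ with $d^r$ nondegenerate critical points. One of these is the origin, and the others satisfy $\big||\ell(v)|-1\big|<\theta$.*

*Proof* The case $r=0$ is trivial. Take $W$ in $r$ variables for a tolerance $\theta'$ much smaller than $\theta$, and put

$$\rho(v)=(1+\theta')^2-\ell(v)^2.$$

Then $0<\rho(v)<4\theta'$ at the $d^r-1$ nonzero critical points. Choose distinct numbers $c_a\in(1,1+\theta')$ and let

$$H(v,t)=\int_0^t\xi\prod_{a=1}^{(m-2)/2}\big(\xi^2-c_a^2\rho(v)\big)\,d\xi.$$

This is an even polynomial of degree $m$. At each of the $d^r$ critical points $v$, the function $H(v,\cdot)$ has the $d$ nondegenerate critical points $0$ and $\pm c_a\sqrt{\rho(v)}$.

If $v=0$ and $t\neq0$, then $|t|=1+O(\theta')$. If $v\ne0$, then $t=O(\sqrt{\theta'})$. Thus $|\ell(v)+t|=1+O(\sqrt{\theta'})$ at all these pairs except the origin. Now apply Lemma 2.2 to $W+\varepsilon H$. The origin remains critical because this polynomial is even. □

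**Proposition 3.2** *For every $r\ge1$, there is a form $\Phi$ of degree $m$ on $\mathbb R^{2r}$ with $(d^r-1)E_r$ nondegenerate critical points on the cylinder $u_1^2+\dots+u_r^2=1$, all of whose coordinates are positive.*

*Proof* Let $\hat g(z,t)=t^mg(z/t)$, with $g$ from Lemma 3.2. Since $m$ is even, $\hat g(z,-t)=\hat g(-z,t)$. Hence there is $\theta>0$ such that $\hat g(\cdot,t)$ has the property stated in Lemma 3.2 whenever $\big||t|-1\big|<\theta$.

Take $W$ from Lemma 3.3 for this $\theta$, and put

$$\Phi(z,v)=\|z\|^mW(v/\|z\|)+\varepsilon\,\hat g(z,\ell(v)),\qquad z,v\in\mathbb R^r.$$

This is a form of degree $m$, because $W$ and $m$ are even. On $\|z\|=1$ it equals $W(v)+\varepsilon\hat g(z,\ell(v))$. Lemma 2.2 gives $2(d^r-1)E_r$ nondegenerate critical points with $z>0$ or $z<0$. As $\Phi$ is even, there are at least $(d^r-1)E_r$ with $z>0$.

Finally, use the coordinates $u_a=z_a$ and $u_{r+a}=v_a+Kz_1$ for $1\le a\le r$. For large $K$, all coordinates of these points are positive. □

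**Theorem 3.3** *Let $m\ge4$ be even. For every $n\ge1$,*

$$\frac{m^n-1}{m-1}\le\max_{\mathcal A\in S^m(\mathbb R^n)}|Z(\mathcal A)|\le\frac{m^n-2^n}{m-2}.\tag{3.3}$$

*As $n\to\infty$ with $m$ fixed,*

$$\max_{\mathcal A\in S^m(\mathbb R^n)}|Z(\mathcal A)|=(1-o(1))\frac{m^n}{m-2}.\tag{3.4}$$

*Proof* The bounds (3.3) follow from Proposition 3.1(b), Lemma 2.3 and Theorem 3.1(i).

To prove (3.4), fix positive integers $r$ and $b$. For large $n$, write

$$n=2rb+M_1+\dots+M_r,$$

with the $M_a$ as equal as possible. Take $\Phi$ from Proposition 3.2, and put $D=(d^r-1)E_r$. The Lagrangian

$$\Lambda_0(u,\mu)=\Phi(u)-\mu(u_1^2+\dots+u_r^2-1)$$

has $D$ nondegenerate critical points with $u>0$. Fix a compact neighbourhood $\Omega$ of them inside $\{u>0\}$.

*Step 1: moving the normalization to new variables.* With $p$ as in (3.1), put

$$\bar p=\frac1m\sum_{t=0}^{m-1}p(t),\qquad\kappa=\frac1m\sum_{t=0}^{m-1}t^2.$$

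Introduce variables $z_{al}\ge0$ for $1\le a\le r$ and $1\le l\le M_a$. For a constant $C>0$, define

$$\Psi(u,z)=\Phi(u)+\sum_{a=1}^r\frac C{M_a}\sum_{l=1}^{M_a}u_a^m\big(p(z_{al}/u_a)-\bar p\big),\qquad Q(z)=\sum_{a=1}^r\frac1{\kappa M_a}\sum_{l=1}^{M_a}z_{al}^2.$$

Here $\Psi$ is a form of degree $m$. We claim that, for a suitable $C$ independent of $n$, it has at least

$$(1-o(1))\,D\,m^{n-2rb}\tag{3.5}$$

regular stationary points on $X=\{u>0,\ z\ge0,\ Q(z)=1\}$.

Let $\Lambda=\Psi-\mu(Q-1)$ and $\gamma_a=2\mu/(\kappa Cu_a^{m-2})$. Then

$$\frac{\partial\Lambda}{\partial z_{al}}=\frac{Cu_a^{m-1}}{M_a}\big(p'(\tau)-\gamma_a\tau\big),\qquad\tau=z_{al}/u_a.$$

For small $\gamma$ and $1\le t\le m-1$, let $\tau_t(\gamma)$ be the simple root of $p'(\tau)=\gamma\tau$ near $t$. Put $\tau_0(\gamma)=0$. If $C$ is large, all the $\gamma_a$ are small on $\Omega$.

For any pattern $(t_{al})$ with entries in $\{0,\dots,m-1\}$, set

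$$z_{al}=u_a\tau_{t_{al}}(\gamma_a).\tag{3.6}$$

This is a regular solution of the conditions on $z$ for fixed $(u,\mu)\in\Omega$. The inequalities at zero entries are strict because $p'(0)<0$.

Let $\pi_{at}$ be the proportion of indices $l$ with $t_{al}=t$. Substituting (3.6) into $\Lambda$ gives

$$\Lambda_{\pi}(u,\mu)=\Phi(u)+\mu+\sum_{a=1}^rCu_a^m\sum_{t=0}^{m-1}\pi_{at}\big(\psi_t(\gamma_a)-\bar p\big),$$

where

$$\psi_t(\gamma)=p(\tau_t(\gamma))-\tfrac12\gamma\tau_t(\gamma)^2=p(t)-\tfrac12\gamma t^2+O(\gamma^2).$$

The function $\Lambda_\pi$ depends on $n$ and on the pattern only through $\pi$.

A nondegenerate critical point of $\Lambda_\pi$ gives a regular stationary point of $\Psi$ on $X$. Indeed, the derivatives of $\Lambda$ in the positive $z_{al}$ vanish along (3.6), so $\nabla\Lambda_\pi=\nabla_{u,\mu}\Lambda$ there. Moreover, in the Hessian of $\Lambda$ on the support, the block of the positive $z_{al}$ is diagonal and nonsingular, and its Schur complement is the Hessian of $\Lambda_\pi$.

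Suppose first that all $\pi_{at}=1/m$. By the definitions of $\bar p$, $\kappa$ and $\gamma_a$,

$$\Lambda_\pi=\Lambda_0+C^{-1}R(u,\mu,C^{-1})$$

with $R$ smooth. Fix $C$ so large that the $D$ nondegenerate critical points persist in the interior of $\Omega$. With this $C$, they persist for all $\pi$ in a neighbourhood of the uniform proportions. That neighbourhood does not depend on $n$.

By the law of large numbers, a fraction $1-o(1)$ of the $m^{n-2rb}$ patterns have proportions in this neighbourhood. Different patterns give different points, because $t_{al}$ is the integer nearest to $z_{al}/u_a$. This proves (3.5).

*Step 2: replacing each $u_a$ by a block.* By Proposition 3.1(c), there is a form $g$ of degree $m$ in $b$ variables with $(m^b-1)/d$ regular stationary points on the simplex $\Delta=\{\xi\ge0:\sum_l\xi_l=1\}$. For $1\le a\le2r$, introduce $y_a\in\mathbb R_+^b$ and put $u_a(y)=\sum_ly_{al}$. Define a form in $n$ variables by

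$$f(y,z)=\Psi(u(y),z)+\delta\sum_{a=1}^{2r}g(y_a).$$

Where all block sums are positive, the substitution $y_a=u_a\xi_a$ identifies $\{y\ge0,\ z\ge0,\ Q(z)=1\}$ with $X\times\Delta^{2r}$. In these coordinates,

$$f=\Psi(u,z)+\delta\sum_{a=1}^{2r}u_a^mg(\xi_a).$$

By Lemma 2.2, for small $\delta>0$ each point counted in (3.5) gives $((m^b-1)/d)^{2r}$ regular stationary points of $f$.

*Step 3: restoring the Euclidean norm.* Replace the constraint $Q(z)=1$ by

$$Q(z)+\eta\|y\|^2=1.$$

Lemma 2.1, applied to the KKT system, preserves all these points for small $\eta>0$. The new constraint is diagonal and positive definite. A positive rescaling of the coordinates therefore turns the feasible set into $\mathbb S_+^{n-1}$.

By Lemma 2.3, there is a symmetric tensor whose number of CZ-eigenvalues is at least

$$(1-o(1))\,D\,m^{n-2rb}\Big(\frac{m^b-1}d\Big)^{2r}=(1-o(1))\,(1-d^{-r})^2(1-m^{-b})^{2r}\,\frac{m^n}{m-2}.$$

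Choosing first $r$ and then $b$ large makes $(1-d^{-r})^2(1-m^{-b})^{2r}$ arbitrarily close to 1. This proves (3.4). □

### 3.4 Finite spectra above the bound

The algorithm of [15] assumes only that $Z(\mathcal A)$ is finite. For even orders, this assumption cannot replace the hypothesis of Theorem 3.1(i). The reason is that isolated real solutions may lie on complex components of positive dimension, as in the known failures of Bézout's bound over the reals (see [5, Chap. 13]).

**Theorem 3.4** *Let $m\ge4$ be even and $n\ge8m+2$. There is a tensor $\mathcal A\in T^m(\mathbb R^n)$ such that $Z(\mathcal A)$ is finite and*

$$|Z(\mathcal A)|\ge2^{\lfloor(n-1)/(8m+1)\rfloor}\,m^{n-1}>N(m,n).$$

*Proof* Let $\omega(t)=t\prod_{a=1}^{(m-2)/2}(t-a)^2$, a polynomial of degree $d$. The scalar problem

$$0\le t\perp(s-\omega(t))\ge0\tag{3.7}$$

has no solution for $s<0$, has $m/2$ solutions for $s=0$, and has $m$ solutions for small $s>0$.

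Put $b=8m$ and $k=\lfloor(n-1)/(b+1)\rfloor$. For small $\eta>0$, let

$$s_i(\tau)=\eta(\tau-i+1)(\tau-i)\quad(1\le i<b),\qquad s_b(\tau)=\eta(b-1-\tau).$$

For $\tau\ge0$, all the $s_i$ are nonnegative exactly when $\tau\in\{0,\dots,b-1\}$. At each such $\tau$, at most two of them vanish. So the $b$ problems (3.7) with $s=s_i(\tau)$ have finitely many joint solutions $(\tau,t_1,\dots,t_b)$ with $\tau\ge0$. Their number is at least $bm^b/4=2m^{b+1}$.

Divide the $n$ coordinates into $x_0$, $k$ groups $(\tau,t_1,\dots,t_b)$, and the remaining coordinates. Define a homogeneous map $F$ of degree $d$ as follows.

- The components belonging to $x_0$ and to each $\tau$ are zero.
- The component belonging to $t_i$ is the homogenization by $x_0$ of $\omega(t_i)-s_i(\tau)$.
- The component belonging to a remaining coordinate $t$ is the homogenization of $\omega(t)-\eta$.

Consider (1.1) with $F(x)$ in place of $\mathcal Ax^{m-1}$. If $x_0>0$, then $\lambda=0$, and after scaling to $x_0=1$ the conditions are the problems (3.7). Hence there are finitely many eigenvectors with $x_0>0$, and at least $2^km^{n-1}$ of them.

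Choose a linear form $\ell$ such that $x_0^{m-3}\ell(x)$ takes distinct values at these unit vectors. This is possible because the vectors $x_0^{m-3}x$ are distinct. Let $\mathcal A$ be a tensor with

$$\mathcal Ax^{m-1}=F(x)+x_0^{m-3}\ell(x)\,x.$$

It has the same CZ-eigenvectors as $F$, and the eigenvalues are shifted by $x_0^{m-3}\ell(x)$. So the eigenvectors with $x_0>0$ now have distinct eigenvalues.

On $x_0=0$, the map agrees with that of a diagonal tensor, because $m\geq4$ and $\deg s_i\le2<d$. By Theorem 3.1(i), eigenvectors with $x_0=0$ contribute only finitely many further eigenvalues. Finally, $k\ge1$ and $N(m,n)<2m^{n-1}$. □

## 4 Numerical examples

For $n=2$, the eigenvalues can be found exactly. Write $(F_1(t),F_2(t))=\mathcal Ax^{m-1}$ at $x=(1,t)$. The positive eigenvectors correspond to the positive roots of $F_2-tF_1$, with

$$\lambda=F_1(t)/(1+t^2)^{(m-2)/2}.$$

**Example 4.1** Let $\mathcal A\in S^3(\mathbb R^2)$ have the entries

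$$a_{111}=-13,\quad a_{112}=-6,\quad a_{122}=-1,\quad a_{222}=-18.$$

Then $F_2-tF_1=(t-1)(t-2)(t-3)$. Both coordinate vectors are also CZ-eigenvectors, since $a_{112},a_{122}<0$. Thus

$$Z(\mathcal A)=\{-26/\sqrt2,\ -58/\sqrt{10},\ -41/\sqrt5,\ -18,\ -13\},$$

which has $N(3,2)=5$ elements.

**Example 4.2** Let $\mathcal A\in S^4(\mathbb R^2)$ have the entries

$$a_{1111}=-5,\quad a_{1112}=-42,\quad a_{1122}=0,\quad a_{1222}=-12,\quad a_{2222}=-65.$$

Then $F_2-tF_1=(t-1)(t-2)(t-3)(12t+7)$, and

$$Z(\mathcal A)=\{-71.5,\ -70.7,\ -70.6,\ -65,\ -5\}.$$

Here $N(4,2)=6$. The negative root accounts for the loss required by Theorem 3.1(ii).

## 5 Conclusions

For every fixed order $m\ge3$, the largest number of CZ-eigenvalues of a symmetric tensor is asymptotic to $m^n/(m-2)$. For odd orders it equals $(m^n-2^n)/(m-2)$ in every dimension. This is also the worst-case number of rounds, on symmetric input, of any method that lists the eigenvalues one at a time, including that of [15].

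We have not determined the exact maximum for even orders. We also do not know for which odd orders a nonsymmetric tensor with finite CZ-spectrum can exceed $N(m,n)$.
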